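# Expressive Power of $K_{33}$-free Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-field Ising models on planar and $K_{33}$-free graphs admit exact inference and sampling in polynomial time, and they have been proposed as alternatives to neural networks. We study what they can represent when hidden spins are allowed. Planar models turn out to be universal. Every positive distribution on $n$ bits is represented exactly with $O(2^n)$ spins, and every hidden Markov model is approximated with polynomial overhead. Our main result is that this universality is inefficient. We exhibit a distribution, generated by one layer of neurons with at most three inputs each, that no $K_{33}$-free model with $2^{o(n)}$ spins approximates even to total variation distance $0.99$. The same holds for a zero-field Ising model with bounded degrees and interactions. These bounds need no complexity assumption and allow arbitrary real interactions. They follow from a theorem on weighted perfect matchings in arbitrary graphs.

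## 1 Introduction

Likhosherstov, Maximov and Chertkov [12] showed that inference and sampling in a zero-field Ising model on a $K_{33}$-free graph with $N$ vertices take $O(N^{3/2})$ steps. The goal they name behind that work is to build, from such models, more general and possibly more powerful alternatives to neural networks. This requires that tractable models, helped by hidden spins, can represent what neural networks represent. We show that they can, but that the cost is exponential already for a single layer.

**Related work.** Planar zero-field models are solved by reduction to perfect matchings [3, 9]. A magnetic field makes the planar problem NP-hard [1]. The algorithm of [12] was extended in [13] to $K_5$-free graphs and to other graphs glued from planar and small pieces. Fitting planar models to data is studied in [8].

Restricted Boltzmann machines are universal approximators [11]. De las Cuevas and Cubitt [2] proved that the planar Ising model *with* fields simulates every spin model with polynomial overhead. Reinhart and De les Coves [17] study which energy functions deep and shallow Boltzmann machines simulate efficiently. The criterion of [2] excludes planar zero-field models unless P = NP. It does not say whether they can approximate a distribution that is already easy to sample.

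Unconditional lower bounds are known for other tractable models, such as sum-product networks [15]. For perfect matchings, Gurjar et al. [5] rule out planarizing gadgets. Grochow [4] proves that the cut polynomial is not a small monotone projection of the permanent. His bound concerns exact representation and uses the short description of the bipartite matching polytope, which has no analogue for general graphs [19]. We know of no earlier superpolynomial lower bound for approximating an explicit distribution by planar zero-field models with hidden spins.

Two ingredients come from earlier work. The crossing construction in Section 4 is an Ising counterpart of Kulkarni's encoding of directed reachability by planar minimum-weight matchings [10]. Lemma 3 is a version of the hole relocation lemma in OpenAI's approximation scheme for perfect matchings [16] (see also [14]). Cutting an alternating cycle according to its weights, and encoding the pieces by two near-perfect matchings as in Lemma 4, also follows [16]; such encodings go back to Jerrum and Sinclair [7]. We prove the versions we need.

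**Contribution.** We first show that planar zero-field models are universal, with the optimal order of the number of spins (Theorems 1 and 2).

We then prove that, on a set with no short additive relations, these models can only memorize. All but $\delta$ of the probability that an $N$-spin model gives to such a set lies on $\mathrm{poly}(N/\delta)$ points (Theorem 4). This holds for all topologies of [12, 13], and also for random perfect matchings of arbitrary graphs (Theorem 3). The new step combines the matching encodings with a list-decoding argument. The lower bounds of $2^{\Omega(n)}$ spins follow (Theorem 5 and its corollary), and they are optimal up to the constant in the exponent.

**Structure.** Sections 2 and 3 fix the notation and the problem. Section 4 proves universality. Section 5 treats perfect matchings, and Section 6 derives the lower bounds for $K_{33}$-free models. Proofs omitted from the text are in Appendix A.

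## 2 Definitions and Notations

Graphs are finite and simple, and PM stands for perfect matching. In a tree decomposition, each node $t$ has a bag $V_t$. The *adhesion sets* of $t$ are the intersections of $V_t$ with the neighboring bags. The *torso* of $t$ is the graph induced on $V_t$, with each adhesion set completed to a clique.

Let $\omega\ge3$. A graph is *$\omega$-decomposable* if it has a tree decomposition in which every node either has at most $\omega$ vertices, or has a planar torso and adhesion sets of size at most 3. Planar graphs are 3-decomposable, $K_{33}$-free graphs are 5-decomposable, and $K_5$-free graphs are 8-decomposable [13, Theorems 7 and 10]. More generally, $\omega$ is bounded on any class excluding a minor that can be drawn with one crossing [18].

Let $\Gamma=\mathbb F_2^n$. For $L\subseteq\Gamma$, the set $kL$ consists of all sums of $k$ elements of $L$, with repetitions allowed. We write $\langle s,s'\rangle=\{0,s,s',s+s'\}$.

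A set $S\subseteq\Gamma$ is *scattered* if no 2, 4, 6 or 8 distinct elements of $S$ sum to zero. Translates of scattered sets are scattered. In a scattered set, a pair of distinct elements is determined by its sum.

## 3 Problem Setup

A *zero-field Ising (ZFI) model* on $G=(V,E)$, $|V|=N$, with interactions $J_e\in\mathbb R$, is the distribution

$$
\mathbb P(x)\propto\exp\Big(\sum_{e=\{u,v\}\in E}J_ex_ux_v\Big),\qquad x\in\{-1,+1\}^V .
$$

A *ZFI machine* is a ZFI model with $n$ chosen vertex sets of even size. Its *output* is $Y\in\Gamma$, where $(-1)^{Y_i}$ is the product of the spins in the $i$-th set.

The machine is *plain* if the sets are $\{v_0,v_i\}$ for distinct vertices $v_0,\dots,v_n$. These spins are *visible* and the others are *hidden*. By the symmetry $x\mapsto-x$, specifying the law of $Y$ is then the same as specifying the marginal of the visible spins.

We ask how large $N$ must be for the law of $Y$ to be close to a given distribution. Our constructions are plain, and our lower bounds hold for all machines.

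## 4 Reducing Hidden Markov Model to Planar ZFI Model

### 4.1 A Single Domain Wall

Take two vertices $v_0,v_*$ joined by an edge. A *row of width* $w\ge2$ is a path $v_0=s_0,s_1,\dots,s_w=v_*$ with new inner vertices. Draw several rows one below another. If consecutive rows $s,s'$ have widths $w,w'$, join $s_j$ to $s'_j$ for $1\le j<\min(w,w')$. The resulting graph is planar.

We identify vertices with their spins and write $[\cdot]$ for an indicator. The indicator that the ends of an edge disagree is a ZFI interaction plus a constant. Hence

$$
\mathcal H=[v_0=v_*]+\sum_{\text{rows}}\Big(\sum_{j=1}^{w}[s_{j-1}\ne s_j]-[v_0\ne v_*]\Big)
$$

is a ZFI energy. It is nonnegative. It vanishes exactly when $v_0\ne v_*$ and each row has a single disagreeing edge $\{s_{a-1},s_a\}$. We call $a$ the *position* of the wall in that row.

We add further nonnegative terms to $\mathcal H$ below and include the factor $e^{-\beta\mathcal H}$ in the model. As $\beta\to\infty$, only configurations with $\mathcal H=0$ remain. The edges of a row let us forbid any position or give it any positive weight.

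Let $a,b$ be the positions in consecutive rows. Then $s_j\ne s'_j$ exactly when $\min(a,b)\le j<\max(a,b)$. We use two kinds of layers.

1. **Copying.** Forbid positions above $\min(w,w')$, and add all terms $[s_j\ne s'_j]$ to $\mathcal H$. This forces $a=b$.

2. **Mixing.** Let $w=w'$, and let $I\subseteq\{1,\dots,w-1\}$ contain no two consecutive indices. Add $[s_j\ne s_j']$ to $\mathcal H$ for $j\notin I$. Then either $a=b$, or $\{a,b\}=\{i,i+1\}$ with $i\in I$. For $i\in I$, consider the functions
$$[s_i\ne s'_i],\quad[a=i],\quad[a=i+1],\quad[b=i].$$
They are linearly independent on $\{i,i+1\}^2$ and vanish on all other allowed pairs $(a,b)$. So finite interactions can give arbitrary positive weights to these four transitions, independently for each $i\in I$.

Zero weights are obtained by adding $\varepsilon$ to every prescribed weight, and letting $\varepsilon\to0$ after $\beta\to\infty$.

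These layers realize any nonnegative $w\times w'$ matrix $Q$. Copy the wall into a row of width $w+w'$. Name its first $w$ positions *inputs* and its other positions *outputs*. Move the inputs past the outputs in $w+w'-1$ mixing layers, where input $a$ trades places with output $b$ in layer $w-a+b$. At that exchange, give the transitions between the names the weights

$$
a\to a:\ 1,\qquad a\to b:\ Q_{ab},\qquad b\to b:\ 1,\qquad b\to a:\ 0 .
$$

Finally, copy into a row of width $w'$. A wall that has reached an output stays with it, so the total weight from input $a$ to output $b$ is $Q_{ab}$. The construction uses $O((w+w')^2)$ spins.

### 4.2 Universality

A *hidden Markov model* with widths $w_1,\dots,w_n$ draws states $a_t\in\{1,\dots,w_t\}$ with probability $Q_0(a_1)\prod_{t<n}Q_t(a_t,a_{t+1})$, where all $Q_t$ are nonnegative. Its $t$-th output bit is a function of $a_t$.

**Theorem 1.** *The output law of a hidden Markov model is a limit of output laws of plain ZFI machines on one planar graph with $O(\sum_tw_t^2)$ vertices.*

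**Theorem 2.** *Every strictly positive distribution on $\Gamma$ is exactly the output law of a plain planar ZFI machine with $O(2^n)$ spins. For almost every distribution, a planar machine with this property has at least $(2^n-1)/3$ spins.*

## 5 PM Models on Scattered Sets

### 5.1 PM Sources

A *PM source of size $m$* consists of the following data.

- A graph $H$ that has a PM and at most $m$ edges, with weights $c_e>0$.
- A partition of its vertices into *cities*. A city is a single vertex, or a triangle in which each vertex has exactly one further edge.
- An alphabet $\Lambda\subseteq\Gamma$ with $0\in\Lambda$ and $|\Lambda|\le m$.

The source draws a PM $M$ with probability proportional to $\prod_{e\in M}c_e$. The *state* of a city is the set of edges of $M$ that meet it. Given $M$, the cities $\phi$ independently emit values $Y_\phi\in\Lambda$, with laws that depend only on $\phi$ and its state. The output is $Y=\sum_\phi Y_\phi$.

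The graph $H$ need not be planar. With single-vertex cities, the definition includes every $\mathbb F_2$-linear function of a random PM.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $Y$ be the output of a PM source of size $m$, let $S$ be scattered, and let $0<\delta<1$. Then some $S_0\subseteq S$ with $|S_0|\le(2m/\delta)^C$ satisfies $\mathbb P(Y\in S\setminus S_0)\le\delta$.*

The rest of this section proves the theorem.

### 5.2 Sums of Independent Variables

The next two lemmas describe how a sum of independent variables can fall in $S$ or in $S+S$. In both, $S$ is scattered and $A,B$ are independent random elements of $\Gamma$. The first is needed only for Theorem 4.

**Lemma 1.** *Let $\theta>0$. The probability that $A+B\in S$, while each of $A,B$ takes a value of probability less than $\theta$, is at most $(3\theta)^{1/4}$.*

**Lemma 2.** *For $0<\eta<1$ there is a list $L\subseteq\Gamma$ with $|L|\le242\,\eta^{-12}$ such that*

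$$
\mathbb P\big(\exists\, s\ne s'\in S:\ A+B=s+s'\ \text{ and }\ A\notin L+\langle s,s'\rangle\big)\le\eta .
$$

### 5.3 Cutting an Alternating Cycle

For a vertex set $U$, let $Z(U)$ be the total weight of the PMs of $H-U$, and put $g(U)=Z(U)/Z(\varnothing)$. Multiplying the weights of all edges at one vertex by a positive constant does not change the law of $M$.

**Lemma 3** (after [16]). *After a suitable rescaling at the vertices, every path $P$ with distinct ends $u,v$ satisfies $g(\{u,v\})\le\sum_{e\in P}2/c_e$.*

Fix such weights. Run the source twice independently, obtaining matchings $M,M'$, emissions $Y_\phi,Y'_\phi$ and outputs $Y,Y'$. A *cycle* will mean a cycle of $M\triangle M'$.

Each city meets at most one cycle, and meets it in a path. Indeed, a triangle contains no even cycle, and a cycle that enters it uses two of its three outer edges. For a subgraph $D$, put

$$
\Delta(D)=\sum_{\phi\text{ meeting }D}(Y_\phi+Y'_\phi).
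$$

Let $\alpha_1,\alpha_2$ be disjoint paths on one cycle. A city that meets both must span one of the two gaps between them, so at most two cities do. Hence

$$
\Delta(\alpha_1\cup\alpha_2)\in\Delta(\alpha_1)+\Delta(\alpha_2)+4\Lambda. \tag{1}
$$

Deleting two edges $e,f$ from a cycle leaves two paths. Such a path $\alpha$ is a *ridge* if each of its edges has weight at least $\max(c_e,c_f)$. A ridge may be a single vertex.

Write $e=\{e^+,e^-\}$ and $f=\{f^+,f^-\}$, where $e^+,f^+$ are the ends of $\alpha$. The *type* of a ridge with at least one edge records $(e^+,e^-,f^+,f^-)$ and which of $M,M'$ contains each of $e,f$. There are at most $16m^2$ types, and a pair $(M,M')$ has at most one ridge of each type.

Exchanging the two runs along a ridge produces variables that are independent up to a polynomial factor.

**Lemma 4.** *Let $\mathcal E_\tau$ be the event that there is a ridge $\alpha$ of type $\tau$. There are random variables $A,B$ defined on $\mathcal E_\tau$, and independent random variables $\tilde A,\tilde B$, such that*

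$$
A\in Y+\Delta(\alpha)+4\Lambda,\qquad A+B\in Y+Y'+8\Lambda,
$$

$$
\mathbb P(\mathcal E_\tau,\ A=a,\ B=b)\le4m^2\,\mathbb P(\tilde A=a)\,\mathbb P(\tilde B=b)\quad\text{for all }a,b .
$$

### 5.4 From One Run to the Other

Put $\eta=\delta^2/(67m^{12})$. Let $\mathcal G$ be the event that $Y,Y'$ are distinct elements of $S$.

**Step 1: Ridges.** For each type $\tau$ and each $z\in8\Lambda$, apply Lemma 2 to $(\tilde A,\tilde B+z)$. This gives at most $16m^{10}$ lists. By Lemma 4, the probability that $(A,B+z)$ is exceptional in Lemma 2 for some $\tau$ and $z$ is at most $64m^{12}\eta$.

Suppose this does not happen and $\mathcal G$ holds. For a ridge $\alpha$ of type $\tau$, take $z=A+B+Y+Y'$. Then $\Delta(\alpha)$ lies in the corresponding list plus $4\Lambda+\langle Y,Y'\rangle$.

**Step 2: Whole cycles.** Number the cities $\phi_1,\dots,\phi_r$, where $r\le2m$. Let $D_j$ be the union of the first $j$ cities and all cycles that meet them. Exchange $M$ and $M'$ on those cycles, and exchange the two emissions of every city that meets $D_j$.

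This map is a probability-preserving involution. Hence $Y+\Delta(D_j)$ and $Y'+\Delta(D_j)$ are independent. Apply Lemma 2 to them for each $j$.

Let $L'$ be the union of $\{0\}$ and all lists from Steps 1 and 2, and put $L=L'+4\Lambda$. Then $4\Lambda\subseteq L$ and $|L|=O(m^{14}\eta^{-12})$. Outside an event of probability at most $66m^{12}\eta$, the event $\mathcal G$ implies

$$
\Delta(D)\in L+\langle Y,Y'\rangle\quad\text{whenever $D$ is a ridge or one of the $D_j$.} \tag{2}
$$

**Step 3: Induction.** We claim that $\mathcal G$ and (2) force $5L$ to contain a nonzero element of $\langle Y,Y'\rangle$. Suppose not. Then, for every $D$ in (2),

$$
\Delta(D)\in4L\ \Longrightarrow\ \Delta(D)\in L. \tag{3}
$$

Every ridge $\alpha$ has $\Delta(\alpha)\in L$, by induction on its length. A single vertex has $\Delta(\alpha)\in2\Lambda\subseteq L$. Deleting a lightest edge from a longer ridge leaves two ridges. So $\Delta(\alpha)\in3L$ by (1), and (3) applies.

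Deleting the two lightest edges from a cycle $\gamma$ also leaves two ridges. So $\Delta(\gamma)\in3L$.

The increment $\Delta(D_j)+\Delta(D_{j-1})$ is zero, or $\Delta(\gamma)$ for one cycle, or $Y_{\phi_j}+Y'_{\phi_j}$. In each case it lies in $3L$. Starting from $\Delta(D_0)=0$, implication (3) gives $\Delta(D_j)\in L$ for all $j$. Thus $Y+Y'=\Delta(D_r)$ is a nonzero element of $L\subseteq5L$, a contradiction.

**Step 4: The exceptional set.** Let $S_0$ consist of those $s\in S$ for which one of the following holds:

- $\mathbb P(Y=s)\ge\eta$;
- $s\in5L$;
- $s+s'\in5L$ for some $s'\in S\setminus\{s\}$.

Pairs are determined by their sums, so $|S_0|\le\eta^{-1}+3|L|^5$. This is polynomial in $m/\delta$.

If $Y,Y'$ are distinct elements of $S\setminus S_0$, then (2) fails by Step 3. The probability that they are equal elements of $S\setminus S_0$ is at most $\eta$. Therefore

$$
\mathbb P(Y\in S\setminus S_0)^2\le66m^{12}\eta+\eta\le\delta^2 .
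$$

This proves Theorem 3. ∎

## 6 $K_{33}$-free Topology

### 6.1 ZFI Machines over Decomposable Graphs

The expanded dual graph turns a planar ZFI machine into a PM source. To handle nonplanar pieces, we first normalize the decomposition.

**Lemma 5.** *An $\omega$-decomposable graph $G$ on $N$ vertices has a tree decomposition with $O(N^2)$ nodes, in which every node $t$ is of one of two kinds.*

- *Small: $|V_t|\le\omega$, and $t$ has at most three neighbors.*
- *Planar: some plane triangulation $G_t$ on $V_t$ contains the subgraph of $G$ induced on $V_t$, and the neighbors of $t$ are assigned to distinct faces of $G_t$ containing their adhesion sets.*

Lemma 1 then locates a node at which every branch contributes a value from a short list. If that node is planar, Theorem 3 applies to it. This gives the following result.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $Y$ be the output of a ZFI machine on an $\omega$-decomposable graph with $N$ vertices, let $S$ be scattered, and let $0<\delta<1$. Then some $S_0\subseteq S$ satisfies*

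$$
|S_0|\le(2^\omega N/\delta)^C,\qquad\mathbb P(Y\in S\setminus S_0)\le\delta .
$$

### 6.2 One Layer of Neurons

Fix $0<\rho<1/2$. Let $R$ be a $d$-regular graph on $\{1,\dots,k\}$ in which any two disjoint sets of size at least $\rho k/256$ are joined by an edge. By the expander mixing lemma, explicit families of such graphs exist with $d$ depending only on $\rho$ [6].

For $u\in\{0,1\}^k$, let $F(u)\in\mathbb F_2^n$ list the products $\prod_{i\in I}u_i$. Here $I$ runs over the nonempty vertex sets contained in a path of $R$ with at most two edges. Then $F$ is injective and $k\le n\le(1+d^2)k$. Each coordinate is a threshold neuron $[\sum_{i\in I}u_i\ge|I|]$ with at most three inputs.

**Lemma 6.** *If the points of $\mathcal C\subseteq\{0,1\}^k$ have pairwise Hamming distance at least $\rho k$, then $F(\mathcal C)$ is scattered.*

We can now state the main result.

**Theorem 5.** *There are constants $\rho,d$ and $\kappa>0$ such that the following holds for all sufficiently large graphs $R$ as above. Let $U\in\{0,1\}^k$ take no value with probability above $2^{-3k/4}$. Let $Y$ be the output of a ZFI machine on an $\omega$-decomposable graph with $N$ vertices, where $2^\omega N\le2^{\kappa n}$. Then, under every coupling of $Y$ and $U$,*

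$$
\mathbb P\big(Y\text{ and }F(U)\text{ differ in at most }\kappa n\text{ coordinates}\big)\le2^{-\kappa n}.
$$

In particular, let $U$ be uniform. The output of every $K_{33}$-free machine with at most $2^{\kappa n-5}$ spins is then at total variation distance at least $1-2^{-\kappa n}$ from $F(U)$.

The tolerance to errors lets us replace the neurons by an Ising model at a fixed positive temperature.

**Corollary.** *There is an explicit family of ZFI models on $2n$ spins, with degrees and interactions bounded by a constant, with the following property. Each is at total variation distance at least $1-2^{1-\kappa n}$ from every $2n$-spin marginal of a ZFI model on an $\omega$-decomposable graph with $2^\omega N\le2^{\kappa n}$.*

### 6.3 Discussion: Tightness of the Bounds

By Theorems 2 and 5, the number of spins that a $K_{33}$-free machine needs to approximate $F(U)$ is $2^{\Theta(n)}$. This holds for every fixed total variation error in $(0,1)$.

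Theorem 4 is tight up to polynomial factors. A distribution with $K$ atoms is a hidden Markov model of width $K$, so Theorem 1 approximates it with $O(nK^2)$ spins. On scattered sets, therefore, these machines are polynomially equivalent to tables that list the outcomes.

## 7 Conclusion

With hidden spins, planar zero-field Ising models represent every positive distribution, and they approximate hidden Markov models efficiently. Yet neither they nor their $K_{33}$-free and $K_5$-free extensions can replace neural networks as general-purpose generative models. One sparse layer of neurons already requires exponentially many spins, and so does a bounded-degree nonplanar Ising model.

## Appendix A. Technical Proofs

**Theorem 1 proof.** Add states of probability zero so that both output values occur at every time. Number the states at time $t$ so that the output is 1 exactly when $a_t\le j_t$.

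Take one row for each time. Weight the first row by $Q_0$, and connect consecutive rows by the matrices $Q_t$ as in Subsection 4.1. Let $v_t$ be the vertex $s_{j_t}$ of the row for time $t$. Then $v_t\ne v_0$ exactly when $a_t\le j_t$. In the limit, the wall positions in these rows have the law of the states. ∎

**Theorem 2 proof.** One edge suffices for $n=1$, so let $n\ge2$. Any distribution $q$ on $\Gamma$ is a hidden Markov model. Its state is the prefix $y_1\dots y_t$ for $t\le\lceil n/2\rceil$, and the suffix $y_t\dots y_n$ afterwards. The middle matrix has entries $q(y)$, the other matrices are indicators of consistency, and $Q_0=1$. Here $\sum_t w_t^2=O(2^n)$.

The graph given by Theorem 1 does not depend on $q$. For fixed $\varepsilon,\beta$, its output law $\Phi(q)$ is continuous in $q$. By compactness of the simplex, $\Phi$ is uniformly close to the identity if we choose first $\varepsilon$ small and then $\beta$ large.

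Let $p$ be strictly positive. Take a closed ball of radius $r>0$ around $p$ in the hyperplane of total mass one, small enough to lie in the simplex. Arrange that $\|\Phi(q)-q\|\le r$ for all $q$. Then $q\mapsto p+q-\Phi(q)$ maps the ball to itself. By Brouwer's theorem it has a fixed point, and there $\Phi(q)=p$.

A planar machine has fewer than $3N$ real parameters, and its output law is smooth in them. There are finitely many graphs and choices of output sets for each $N$. So machines with $3N<2^n-1$ represent a set of measure zero. ∎

The next two proofs use a standard consequence of the Cauchy–Schwarz inequality. Let $A,B$ be independent, and let $(A_0,B_0)$ be an independent copy of $(A,B)$. For any $\mathcal F\subseteq\Gamma^2$,

$$
\mathbb P\big((A,B),(A,B_0),(A_0,B),(A_0,B_0)\in\mathcal F\big)\ge\mathbb P\big((A,B)\in\mathcal F\big)^4. \tag{4}
$$

The sums of these four pairs add up to zero.

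**Lemma 1 proof.** Let $\mathcal F$ be the set of pairs described in the lemma. If four elements of $S$ sum to zero, each value occurs among them an even number of times. So on the event in (4), $A+B$ equals one of the other three sums. That is, $B=B_0$, or $A=A_0$, or $A=A_0+B_0+B$. Each of these cases has probability at most $\theta$ within that event. ∎

**Lemma 2 proof.** If $a+b=s+s'$ with distinct $s,s'\in S$, put $\pi(a,b)=\{s,s'\}$. Otherwise put $\pi(a,b)=\varnothing$. Let

$$
p_s=\mathbb P\big(s\in\pi(A,B)\big),\qquad P=\{s:p_s\ge\eta^4/4\}.
$$

Since $\sum_sp_s\le2$, we have $|P|\le8\eta^{-4}$.

Start with $L=\varnothing$. Let $\mathcal F$ be the set of pairs that are exceptional for the current $L$, and suppose its probability exceeds $\eta$. Then the event in (4) has probability at least $\eta^4$.

The pairs $(A,B_0)$ and $(A_0,B)$ are independent. So $\pi(A,B_0)$ and $\pi(A_0,B)$ share an element outside $P$ with probability at most $\sum_{s\notin P}p_s^2\le\eta^4/2$. We can therefore fix $(A_0,B_0)=(a_0,b_0)$ so that, with probability at least $\eta^4/2$, all four pairs lie in $\mathcal F$ and no such element is shared.

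On this event, the symmetric difference of the four sets $\pi(\cdot,\cdot)$ has even size at most 8 and sums to zero. As $S$ is scattered, it is empty. Hence

$$
\pi(A,b_0)\subseteq\pi(A,B)\cup P',\qquad\text{where }P'=P\cup\pi(a_0,b_0)\cup\{0\}.
$$

Write $\pi(A,B)=\{s,s'\}$. Since $A+b_0$ is the sum of the elements of $\pi(A,b_0)$, we get $A\in b_0+2P'+\langle s,s'\rangle$.

Add $b_0+2P'$ to $L$. This adds at most $121\eta^{-8}$ elements and lowers the exceptional probability by at least $\eta^4/2$. The process stops after at most $2\eta^{-4}$ rounds. ∎

**Lemma 3 proof.** Write $g(uv)$ for $g(\{u,v\})$, and set $g(uu)=0$. Replacing each $c_{uv}$ by $c_{uv}/(t_ut_v)$ multiplies $g(uv)$ by $t_ut_v$.

Start with all $t_v$ small enough that every $g(uv)\le1$. Raise each $t_v$ in turn until $\max_ug(uv)=1$. This is possible because $g(uv)>0$ for the partner $u$ of $v$ in a PM. Values never decrease and never exceed 1, so in the end $\max_ug(uv)=1$ for every $v$.

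It suffices to show that every edge $\{a,b\}$, of weight $c$, and every vertex $u$ satisfy

$$
g(ua)\le g(ub)+2/c. \tag{5}
$$

Inserting the edge gives $g(U\cup\{a,b\})\le g(U)/c$ for every $U$ disjoint from it. In particular $g(ab)\le1/c$, which proves (5) for $u\in\{a,b\}$.

Otherwise choose $z$ with $g(bz)=1$. If $z=u$, the right side of (5) is at least 1. The same holds if $z=a$, since then $1/c\ge1$. So assume that $u,a,b,z$ are distinct.

Overlay a PM of $H-\{u,a\}$ and a PM of $H-\{b,z\}$. The alternating path from $a$ ends at $u$, $b$ or $z$. Exchanging the two matchings along it is injective and preserves the product of their weights. The three cases give

$$
g(ua)\,g(bz)\le g(\{u,a,b,z\})+g(ub)\,g(az)+g(uz)\,g(ab)\le\frac1c+g(ub)+\frac1c .\qquad∎
$$

**Lemma 4 proof.** We may assume that $\mathcal E_\tau$ has positive probability. On this event, define

$$
M_1=(M\setminus\{e,f\})\triangle E(\alpha),\qquad M_2=(M'\setminus\{e,f\})\triangle E(\alpha).
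$$

If $e\in M$, then $M_1$ misses $e^-$ and $M_2$ misses $e^+$. If $e\in M'$, the roles are reversed. The same holds for $f$. So $M_i$ is a PM of $H-U_i$, where $U_1,U_2$ are determined by $\tau$. Up to order, there are two cases.

- The sets are $\{e^+,f^+\}$ and $\{e^-,f^-\}$. Then $e,f$ belong to the same matching, so $e^-\ne f^-$. Lemma 3, applied to the paths $\alpha$ and $e\alpha f$, bounds the two values of $g$ by $2m/\max(c_e,c_f)$ and $2m/\min(c_e,c_f)$.
- The sets are $\{e^+,f^-\}$ and $\{e^-,f^+\}$. The paths $\alpha f$ and $e\alpha$ give the bounds $2m/c_f$ and $2m/c_e$.

In both cases $c_ec_f\,g(U_1)g(U_2)\le4m^2$.

Given $\tau$, the pair $(M_1,M_2)$ determines $(M,M')$, because $\alpha$ is the component of $M_1\triangle M_2$ containing $e^+$. Let $\mu_i$ be the weighted PM distribution on $H-U_i$. The probability of the pair $(M,M')$ equals

$$
c_ec_f\,g(U_1)g(U_2)\,\mu_1(M_1)\mu_2(M_2)\le4m^2\mu_1(M_1)\mu_2(M_2). \tag{6}
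$$

Call a city *regular* if it contains none of $e^\pm,f^\pm$. At most four cities are not regular. A regular city meeting $\alpha$ has the same states in $(M_1,M_2)$ as in $(M',M)$; attach $Y'_\phi$ to $M_1$ and $Y_\phi$ to $M_2$. Any other regular city has the same states as in $(M,M')$; attach $Y_\phi$ to $M_1$ and $Y'_\phi$ to $M_2$.

Let $A,B$ be the sums attached to $M_1,M_2$. They differ from $Y+\Delta(\alpha)$ and $Y'+\Delta(\alpha)$, respectively, by at most four emissions each. This gives the two inclusions.

Let $\tilde A,\tilde B$ be the total emissions of the regular cities for independent matchings drawn from $\mu_1,\mu_2$. A city emits 0 in any state for which the source specifies no law. Given the matchings, the attached emissions follow these same rules. So (6) gives the required inequality. ∎

**Lemma 5 proof.** Whenever a bag is contained in a neighboring bag, merge it into that bag. This preserves decomposability: if the larger bag has more than $\omega$ vertices, its new adhesion sets lie inside an old one. At most $N$ nodes remain.

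Extend each torso with more than $\omega$ vertices to a plane triangulation. Split it along separating triangles as long as possible, replacing one node by two adjacent nodes each time. Every adhesion set is a clique, so it lies in one of the two parts, and the corresponding neighbor is attached there. Splitting preserves the sum of $|V_t|-3$ over the parts. So there are $O(N^2)$ parts and faces in total.

In each part, every clique of size at most 3 now lies in a face. For each face, insert a node whose bag consists of the three vertices of that face. Reattach each former neighbor through a face node containing its adhesion set. Finally, replace every node of degree above three, other than the parts, by a tree of copies of maximum degree three. ∎

**Theorem 4 proof.** We may assume that $G$ is connected, since joining components by bridges with zero interaction preserves decomposability. Pair up the vertices of each output set and join the pairs by paths. This gives labels $\ell_e\in\Gamma$ with

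$$
Y=\sum_{e=\{u,v\}\in E}[x_u\ne x_v]\,\ell_e .
$$

Take the decomposition of Lemma 5, with $\nu=O(N^2)$ nodes. Its adhesion sets have size at most $\omega$. Assign each edge of $G$ to a node containing both of its ends, and let $Y_t$ be the part of the sum assigned to $t$.

For a neighbor $s$ of $t$, let $Y_{t\to s}$ be the sum of $Y_r$ over the nodes $r$ on the side of $s$. Then $Y=Y_{t\to s}+Y_{s\to t}$. The two terms are independent given the spins on $V_t\cap V_s$.

Choose $\theta$ with $\nu(3\theta)^{1/4}=\delta/2$. Let $\Lambda_0$ consist of 0 and all values that some $Y_{t\to s}$ takes with conditional probability at least $\theta$, given some spins on $V_t\cap V_s$. Then $|\Lambda_0|\le1+2\nu2^\omega/\theta$.

By Lemma 1, outside an event of probability at most $\delta/2$, the following holds. If $Y\in S$, then for every tree edge $\{t,s\}$ one of $Y_{t\to s},Y_{s\to t}$ lies in $\Lambda_0$. Orient each tree edge toward an end $t$ with $Y_{t\to s}\in\Lambda_0$. An oriented tree has a sink, so for some $t$ the event

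$$
\mathcal B_t=\{Y_{t\to s}\in\Lambda_0\text{ for all neighbors }s\text{ of }t\}
$$

occurs. We now use $Y=Y_t+\sum_sY_{t\to s}$.

1. **$t$ is small.** On $\mathcal B_t$, the output takes at most $2^\omega|\Lambda_0|^3$ values. Put those that lie in $S$ into $S_0$.

2. **$t$ is planar.** Summing out a branch gives a positive function of at most three spins on one face, invariant under a global flip. Its logarithm is a constant plus pairwise terms. So the marginal on $V_t$ is a ZFI model on $G_t$.

   Form the expanded dual graph of $G_t$. It has one triangle for each face and one further edge across each edge of $G_t$. By [12, Lemmas 1 and 2], spin configurations up to a global flip correspond bijectively to its PMs, and their law is a PM distribution with positive edge weights. An edge across $\{u,v\}$ is in the PM exactly when $x_u=x_v$. Take the triangles as cities. The state of a city determines the spins of its face up to a flip.

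   Given the PM, the variables $Y_{t\to s}$ are independent, and the law of each depends only on the state of its face. Assign each term of $Y_t$ to a face containing its edge. Let each city emit the sum of its assigned terms, plus $Y_{t\to s}$ if a neighbor $s$ is assigned to it and $Y_{t\to s}\in\Lambda_0$.

   This is a PM source of size at most $9N|\Lambda_0|$, and its output equals $Y$ on $\mathcal B_t$. Apply Theorem 3 with error $\delta/(2\nu)$, and put the resulting set into $S_0$.

The total error is at most $\delta$, and $|S_0|$ is bounded by a fixed power of $2^\omega N/\delta$. ∎

**Lemma 6 proof.** Let $\mathcal U\subseteq\mathcal C$ have 2, 4, 6 or 8 elements. Group the $k$ coordinates into classes according to their values on $\mathcal U$. Two points of $\mathcal U$ differ on at most 128 classes. So they differ on a class of size at least $\rho k/128$. Call such a class *large*.

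While at least two points remain, split them by a large class and keep the smaller side. After $r\le3$ splits, by distinct large classes $I_1,\dots,I_r$, one point remains.

If $r\ge2$, fewer than $\rho k/256$ vertices of $I_2$ have no neighbor in $I_1$. If $r=3$, the same holds with $I_3$ in place of $I_1$. Hence $R$ has a path $i_1,\dots,i_r$ with $i_j\in I_j$.

A product of $r$ factors, each of the form $u_{i_j}$ or $1+u_{i_j}$, therefore equals 1 at exactly one point of $\mathcal U$. This product is an affine function of $F(u)$ over $\mathbb F_2$. If $\sum_{u\in\mathcal U}F(u)=0$, it would sum to zero over the even set $\mathcal U$, a contradiction. ∎

**Theorem 5 proof.** Let $h$ be the binary entropy function, and let $C$ be the constant of Theorem 4. Choose $\rho$ with $(C+1)h(\rho)\le1/4$, and then fix $d$.

A Hamming ball of radius $\rho k$ has at most $2^{h(\rho)k}$ points. So greedy coloring partitions $\{0,1\}^k$ into at most $2^{h(\rho)k}$ classes to which Lemma 6 applies.

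Let $\kappa<1/2$, and let $\mathcal N$ be the set of points within distance $\kappa n$ of the image of $F$. It is a union of at most $q=2^{h(\rho)k+h(\kappa)n}$ translates of scattered sets. Apply Theorem 4 to each of them with $\delta=2^{-\kappa n}/(2q)$. The union $S_0$ of the resulting sets satisfies

$$
\mathbb P(Y\in\mathcal N\setminus S_0)\le\tfrac12\,2^{-\kappa n},\qquad|S_0|\le q\,\big(2^{2\kappa n+1}q\big)^C .
$$

If $Y$ is within distance $\kappa n$ of $F(U)$, then either $Y\in\mathcal N\setminus S_0$, or $F(U)$ is within distance $\kappa n$ of $S_0$. Since $F$ is injective, the second event has probability at most

$$
|S_0|\,2^{h(\kappa)n}\,2^{-3k/4}\le2^{-k/2+(C+2)h(\kappa)n+2C\kappa n+C}.
$$

As $n\le(1+d^2)k$, this is at most $\frac12 2^{-\kappa n}$ for a small enough constant $\kappa$ and all large $k$. ∎

**Corollary proof.** Each coordinate $j$ of $F$ of degree two or three is the product of two coordinates $a,b$ of lower degree. Fix such a pair, and call the relation $y_j=y_ay_b$ a *gate*. Each coordinate occurs in at most $D$ gates, where $D$ depends only on $d$. For $y\in\{0,1\}^n$, put

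$$
\mathcal H(y)=\sum_{\text{gates}}\big(3y_j+y_ay_b-2y_jy_a-2y_jy_b\big).
$$

Each term is 0 if its gate holds and at least 1 otherwise.

In the spins $x_j=1-2y_j$, this energy consists of a constant, pair terms, and field terms $b_jx_j$ with $|b_j|\le b_*$ for a constant $b_*$. Add spins $r_1,\dots,r_n$ and replace $b_jx_j$ by $b_jx_jr_j$. Take a bounded-degree graph on the new spins with edge expansion at least 1 [6], and add $(2b_*+1)[r_i\ne r_j]$ for each of its edges. The result is a zero-field energy $\mathcal H'$. If $s\le n/2$ of the $r_j$ are negative, then $\mathcal H'\ge\mathcal H(y)+s$, with equality when $s=0$.

Our model has weights $e^{-\beta\mathcal H'}$, where $\beta$ is a large constant. Its partition function is at least $2\cdot2^k$. Given a sample, flip all spins if necessary so that $s\le n/2$. Let $U$ be the $k$ input coordinates of $y$. Call violated gates and negative spins $r_j$ *defects*.

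The configuration is determined by $U$ and its set of defects. If it has $t$ defects, its probability is at most $2^{-k}e^{-\beta t}$. For large enough $\beta$, therefore,

$$
\mathbb P(U=u)\le2^{-k}(1+e^{-\beta})^{2n}\le2^{-3k/4},\qquad
\mathbb P\Big(t>\frac{\kappa n}{D+1}\Big)\le4^ne^{-\beta\kappa n/(D+1)}\le2^{-\kappa n}.
$$

The output bits $[x_j\ne r_j]$ differ from $F(U)$ in at most $(D+1)t$ coordinates.

Now take a marginal as in the statement, and read the same output bits from it. By Theorem 5, under any coupling it agrees with our model with probability at most $2\cdot2^{-\kappa n}$. ∎

## Appendix B. Future Work

- Our lower bound does not cover all graphs of bounded genus. On a surface, spin configurations correspond to the PMs in one homology class. That class may have arbitrarily small probability, so Lemma 4 does not transfer to it.
- The constant $\kappa$ is very small, and the corollary uses a low constant temperature. We do not know whether high-temperature models on expanders also require exponentially many spins.
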